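\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\ii}{\mathrm i}

\title{\textbf{Conformal Prediction Conditional on Moment Imbalance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When population moments are known, one can see how far a calibration sample of size $n$ misses them. We ask whether coverage can be guaranteed conditionally on this imbalance, for every distribution with the given moments and every value of the imbalance, however improbable. For bounded moment functions recorded on a grid, we show that it can. The prediction set combines exponential tilting weights with a check on the empirical characteristic function. The guarantee holds in finite samples after the quantile level is raised by $O(n^{-1}\log^{3/2}n)$, with a constant that depends on neither the distribution nor the grid. For regular distributions the method keeps the full variance reduction of moment calibration, even when the moment function is recorded with $1.31n$ bits. Calibration within cells handles only about $\log_2n$ bits. Our range is close to the best possible: at $1.45n$ bits the guarantee is in general incompatible with a consistent threshold, and for continuously distributed moment functions it makes the calibration data useless. The main tool is a Gibbs conditioning inequality whose hypotheses are checked on the sample. The positive results extend to means estimated from unlabeled data.
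\end{abstract}

\noindent\textbf{Keywords:} conditional coverage; moment restrictions; exponential tilting; Gibbs conditioning; quota sampling.

\section{Introduction}

Split conformal prediction turns a fitted model into prediction sets with finite-sample coverage \citep{VGS}. Let $Z=(X,Y)\sim P$ consist of covariates and a response in $\mathcal Y$. Let $s$ be a score function fitted on separate training data, and let $F$ be the distribution function of $S=s(X,Y)$. A threshold $\widehat q$ computed from i.i.d.\ calibration points $Z_1,\ldots,Z_n$ gives the set
\[
C_{\widehat q}(x)=\{y:s(x,y)\le\widehat q\},
\]
whose training-conditional coverage of an independent test point $Z_{n+1}$ is $F(\widehat q)$.

\citet{WPLZ} use side information to stabilize this coverage. Suppose that the mean $\mu$ of $H=H(Z)\in\R^r$ is known. Write $h=H-\mu$, $\Sigma=\Var(H)$ and $c_\alpha=\Cov\{H,\ind(S\le q_\alpha)\}$, where $q_\alpha$ is the $(1-\alpha)$-quantile of $F$. They reweight the calibration points by empirical likelihood to match $\mu$. This lowers the limiting variance of the coverage from $\alpha(1-\alpha)$ to $\alpha(1-\alpha)-c_\alpha^\top\Sigma^{-1}c_\alpha$, and leaves marginal coverage within $O(n^{-1/2})$ of $1-\alpha$.

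The gain has a simple source. With $T=\sum_{i=1}^nH(Z_i)$, the first-order coverage error of split conformal prediction contains the term $-c_\alpha^\top\Sigma^{-1}(T/n-\mu)$, and the \emph{imbalance} $T/n-\mu$ is observed. An analyst who sees a large imbalance has little use for a guarantee that averages over balanced samples. We therefore ask whether the guarantee can be made conditional on it. Let $\mathcal P_\mu$ contain all distributions under which $H$ has mean $\mu$. We call a method $\widehat C$ \emph{valid given the imbalance} if
\begin{equation}\label{eq:valid}
\P\{Y_{n+1}\in\widehat C(X_{n+1})\mid T=t\}\ge1-\alpha
\quad\text{for all }P\in\mathcal P_\mu\text{ and all }t\text{ with }\P\{T=t\}>0.
\end{equation}
Such a guarantee survives any rule that accepts or flags calibration sets on the basis of $T$. It also covers quota samples, modeled as i.i.d.\ samples conditioned on prescribed totals.

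Empirical likelihood weights do not achieve Eq.~\eqref{eq:valid}, even asymptotically. Let $H$ consist of two independent fair bits. Let $S$ be uniform on $[1,2]$ when the bits differ and uniform on $[0,1]$ otherwise. Given $T/n=(0.8,0.8)$, the frequencies of the cells $00,01,10,11$ tend to $0.04,0.16,0.16,0.64$. Empirical likelihood changes them to $0.34,0.16,0.16,0.34$. The cells with large scores thus receive mass $0.32$ instead of $0.5$, with or without weighting. At $\alpha=0.1$, the conditional coverage of both methods tends to $1-0.1\times0.5/0.32\approx0.844$.

The paper makes three contributions.
\begin{itemize}
\item \textbf{Coverage given the imbalance.} For $H$ on an arbitrary finite grid, we construct a threshold that satisfies Eq.~\eqref{eq:valid} for every $n$. Under a regularity condition, it overcovers by $O(n^{-1}\log^{3/2}n)$ and has the limiting variance obtained by \citet{WPLZ}.
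\item \textbf{Unlabeled data.} When $\mu$ is estimated from at least $n$ further observations, the conditional guarantee holds for every distribution.
\item \textbf{Limits on precision.} The method stays informative when $H$ carries up to $1.31n$ bits. In regression with covariate moments, no valid threshold is consistent at $1.45n$ bits. At $1.60n$ bits, every valid $90\%$ prediction set has infinite expected length for large $n$.
\end{itemize}

\subsection{Related work}

Two existing tools address Eq.~\eqref{eq:valid} when $H$ is coarse. The first is separate calibration for each value of $H$ \citep{Vovk12}. This is also what the swapping argument for selection-conditional coverage \citep{JR} gives here, since exchanging the test point with a calibration point preserves $T$ only if their values of $H$ agree. It is uninformative once the cells have probability much smaller than $1/n$. The second is group-weighted conformal prediction \citep{BB}, which gives coverage bounds conditional on the counts of disjoint groups with known proportions. There the side information determines the whole law of $H$. We know only $r$ means, and most values of $H$ may never be observed. Weighted conformal prediction \citep{TBCR}, including recent versions with estimated weights \citep{Choi,Pour}, treats independent draws from a shifted distribution. Given $T=t$, the calibration points are dependent, and their marginal law involves the unknown $(n-1)$-fold convolution of the law of $H$.

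Conditioning on auxiliary totals is an old idea in survey sampling \citep{HS,Rob,Tille}, and \citet{Dev} analyzes quota samples in this way. Outside post-stratification, that work relies on asymptotic approximations or on auxiliary values for the whole population. Our weights are the familiar raking or entropy balancing weights \citep{DS,Hain}. They are suggested by the Gibbs conditioning principle, by which a sample conditioned on its sum resembles a sample from an exponential tilt \citep{VC,Csi,DF}. Quantitative versions, including conditional Berry--Esseen bounds \citep{KLP}, involve assumptions on the population or on the probability of the conditioning event. Proposition~\ref{prop:gibbs} replaces these by a condition on the sample.

Our negative results parallel those for coverage conditional on the test covariate \citep{Vovk12,LW,BCRT}, and borrow the device of resampling from the data. Transitions at a number of bits proportional to $n$ are known for empirical characteristic functions \citep{CT} and for random number partitioning \citep{BCP}.

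Section~\ref{sec:known} treats known means and Section~\ref{sec:unlabeled} treats estimated means. Section~\ref{sec:limits} gives the impossibility results. Proofs are in the Supplementary Material that follows the references.

\section{Moment Calibration Given the Imbalance}\label{sec:known}

\subsection{Tilted weights and prediction sets}

In Sections~\ref{sec:known} and~\ref{sec:unlabeled}, $H$ takes values in the grid $\mathbb G=\{0,1/M,\ldots,1\}^r$ for an integer $M\ge1$. We say that $H$ is recorded with $r\log_2M$ bits. The case $M=1$ covers indicators of overlapping groups, and large $M$ covers rescaled numerical measurements. Write $Qf=\int f\,dQ$, and let $P_n$ be the empirical distribution of the calibration points.

The weights are
\begin{equation}\label{eq:weights}
\widehat w_i=\frac{\exp\{\widehat\theta^\top H(Z_i)\}}{\sum_{j=1}^n\exp\{\widehat\theta^\top H(Z_j)\}},
\qquad\text{where }\widehat\theta\text{ solves }\sum_{i=1}^n\widehat w_iH(Z_i)=\mu.
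\end{equation}
They are used only if the sample passes a check. For a distribution $Q$, put $\varphi_Q(\omega)=Qe^{\ii\omega^\top H}$, and let
\[
\mathbb T=[-\pi M,\pi M]^r,\qquad\Omega=\{\omega\in\mathbb T:\|\omega\|\ge1/(2\sqrt r)\}.
\]
Fix a tuning constant $a\in(0,1/2]$. Call $Q$ \emph{spread} if
\begin{equation}\label{eq:spread}
\Var_Q(H)\succeq aI\qquad\text{and}\qquad\int_\Omega\{a+|\varphi_Q(\omega)|\}^{n-1}d\omega\le n^{-r}.
\end{equation}
The second condition rules out concentration near a coarser lattice. Let $\cA$ be the event that $P_n$ is spread. Let $\cG\subseteq\cA$ be the event that, in addition, $\widehat\theta$ exists and $\|\widehat\theta\|\le1/a$. For a level $\tau\in(0,1)$, define
\[
\widehat q_\tau=\inf\Big\{q:\sum_{i=1}^n\widehat w_i\ind(S_i\le q)\ge\tau\Big\}\quad\text{on }\cG.
\]
Set $\widehat q_\tau=+\infty$ outside $\cG$ or if $\tau\ge1$, and set $F(+\infty)=1$.

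\subsection{Finite-sample coverage guarantees}

\begin{theorem}[Coverage given the imbalance]\label{thm:main}
There is a constant $C_0$, depending only on $r$ and $a$, such that the following holds with $\varepsilon_n=C_0n^{-1}\log^{3/2}n$. For all $n\ge2$, $M\ge1$, $\tau\in(0,1)$, $P\in\mathcal P_\mu$ and $t$ with $\P\{T=t\}>0$,
\[
\P\{S_{n+1}\le\widehat q_\tau\mid T=t\}\ge\tau-\varepsilon_n.
\]
If $F$ is continuous, this probability is at most $\tau+\varepsilon_n+\P\{\cG^c\mid T=t\}$. In particular, the set $C_{\widehat q_\tau}$ with $\tau=1-\alpha+\varepsilon_n$ is valid given the imbalance.
\end{theorem}

Corollary~1 of \citet{WPLZ} bounds the marginal coverage error by $O(n^{-1/2})$, with a constant involving the smallest eigenvalue of $\Sigma$. Theorem~\ref{thm:main} is conditional, its constant involves no unknown quantity, and $\varepsilon_n$ is within a logarithmic factor of the rounding error of split conformal prediction.

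\begin{remark}[Why a check is needed]
Let $n$ be even, $M=n+2$ and $H=\{(n+1)B_1+B_2\}/M$, with $B_1,B_2$ independent fair bits. Then $T$ reveals the sample totals of both bits. Condition on these totals being $n/2$ and $0$. The imbalance is only $-1/(2M)$, yet no calibration point has $B_2=1$. If all scores with $B_2=1$ exceed all scores with $B_2=0$, every weighted quantile of the calibration scores has coverage at most $1/2$. The sample shows the danger, because $|\varphi_{P_n}|=1$ at $\omega=2\pi M/(n+1)$.
\end{remark}

The main step of the proof shows that Eq.~\eqref{eq:spread} excludes every failure of this kind. Let $P_\lambda$ denote the tilt with $dP_\lambda/dP\propto e^{\lambda^\top H}$.

\begin{proposition}[Gibbs conditioning with a sample-based check]\label{prop:gibbs}
There are $n_0$ and $C$, depending only on $r$ and $a$, with the following property. Let $n\ge n_0$, let $P$ be arbitrary, and suppose that $\P\{\cA,T=t\}>0$. Then there is a unique tilt $R=P_\lambda$ with $RH=t/n$. For every permutation-invariant event $E\subseteq\cA$ with $\P\{E,T=t\}>0$, the law $Q_E$ of $Z_1$ given $E$ and $T=t$ is spread, and
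\[
\P\{E\mid T=t\}\le C\exp\{-an\KL(Q_E\|R)/2\}.
\]
\end{proposition}

The inequality of \citet{Csi} bounds the same probability by $e^{-n\KL(Q_E\|R)}/R^n(T=t)$. That denominator is unknown and can be arbitrarily small. Proposition~\ref{prop:gibbs} removes it.

We next show that the check rarely fails for regular distributions. For constants $\gamma>0$ and $D<\infty$, consider the condition
\begin{equation}\label{eq:regular}
\sup_{\omega\in\Omega}|\varphi_P(\omega)|\le1-\gamma,\qquad\max_{g\in\mathbb G}\P\{H=g\}\le DM^{-r}.
\end{equation}
It holds for any fixed aperiodic law on a fixed grid. It also holds, uniformly for large $M$, when $H$ is obtained by rounding down a random vector in $[0,1]^r$ with a bounded density (Section~\ref{sec:check}). With $I_0$ the modified Bessel function, define
\[
b_0=\max_{y>0}\log\frac{ey}{I_0(y)}.
\]
Since $I_0(1.6)<1.75$, we have $b_0>0.910>1.31\log2$.

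\begin{theorem}[Probability of passing the check]\label{thm:check}
Fix $b<b_0$ and $L\ge0$. Suppose that $P\in\mathcal P_\mu$ satisfies Eq.~\eqref{eq:regular} and that $r\log M\le bn$. If $a$ is sufficiently small in terms of $(r,\gamma,D,b,L)$, there are $C,\kappa>0$, depending only on these quantities and $a$, such that
\[
\P\{\cG^c\}\le Ce^{-\kappa n}.
\]
Moreover, $\P\{\cG^c\mid T=t\}\le CM^re^{-\kappa n}$ for every possible value $t$ of the form $nP_\lambda H$ with $\|\lambda\|\le L$.
\end{theorem}

For continuous $F$, the marginal overcoverage is therefore at most $2\varepsilon_n+Ce^{-\kappa n}$ with up to $1.31n$ bits. If $\log M=o(n)$, the conditional overcoverage is $O(\varepsilon_n)$ even at imbalances of constant order, such as the one in the introduction.

\subsection{Asymptotic distributions and variance comparisons}

Suppose that $F$ is continuous and $\Sigma$ is nonsingular. With $U=F(S)$, define for $u\in[0,1]$
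\begin{equation}\label{eq:resid}
\beta_u=\Sigma^{-1}P\{h\ind(U\le u)\},\qquad e_u=\ind(U\le u)-u-\beta_u^\top h.
\end{equation}
Thus $e_u$ is the residual of the coverage indicator after linear regression on $H$ under $P$.

\begin{theorem}[Training-conditional coverage given the imbalance]\label{thm:clt}
Let $t$ be a possible value of $T$ with $t/n=RH$ for a tilt $R$ of $P$. Let $\tau\in(0,1)$, $w=dP/dR$ and $v_t=P(we_\tau^2)>0$. Then, with $C$ depending only on $r$ and $a$,
\[
\sup_z\Big|\P\big[\sqrt n\{F(\widehat q_\tau)-\tau\}\le z\mid T=t\big]-\Phi\Big(\frac z{\sqrt{v_t}}\Big)\Big|
\le\frac{C\log n}{\sqrt{nv_t}}+\frac Cn+\P\{\cG^c\mid T=t\},
\]
where $\Phi$ is the standard normal distribution function.
\end{theorem}

\begin{corollary}[Full variance reduction]\label{cor:clt}
Let $P$, $H$ and $M$ depend on $n$, with $F$ continuous, and let the conditions of Theorem~\ref{thm:check} hold with fixed constants. Suppose that $\alpha(1-\alpha)-c_\alpha^\top\Sigma^{-1}c_\alpha\to v>0$. For $\tau=1-\alpha+\varepsilon_n$,
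\[
\sqrt n\{F(\widehat q_\tau)-(1-\alpha)\}\xrightarrow{d}N(0,v).
\]
The conditional law given $T$ has the same limit, in probability.
\end{corollary}

This is the limit in Theorem~2 of \citet{WPLZ}. For fixed $P$ and under their differentiability conditions, the delta method also gives their limit for average prediction-set size. With known means, validity given the imbalance thus costs nothing to first order.

\section{Means Estimated from Unlabeled Data}\label{sec:unlabeled}

Now let $\mu=PH$ be unknown. Suppose that $H$ is observed on $m\ge n$ further independent draws from $P$, with average $\widehat\mu$. When $H$ depends only on $X$, these draws need no labels. We replace $\mu$ by $\widehat\mu$ in Eq.~\eqref{eq:weights}.

\begin{theorem}[Semi-supervised coverage given the imbalance]\label{thm:ss}
With this replacement, Theorem~\ref{thm:main} holds for every distribution $P$. Theorem~\ref{thm:check} is unchanged, and Theorem~\ref{thm:clt} holds with $v_t=P(we_\tau^2)+(n/m)\beta_\tau^\top\Sigma\beta_\tau$. No constant depends on $m$.
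\end{theorem}

At typical imbalances, $v_t$ is $\alpha(1-\alpha)-(1-n/m)c_\alpha^\top\Sigma^{-1}c_\alpha+o(1)$. \citet{WPLZ} match the pooled mean of both samples and obtain the larger factor $m/(n+m)$ in place of $1-n/m$.

\begin{remark}[Why the samples are not pooled]
Fix $P$ and $H$. Suppose that the coverage error of a method is
\[
-\{P_n\ind(S\le q_\alpha)-(1-\alpha)\}+d^\top(T/n-\widehat\mu)
\]
up to a term that is $o(n^{-1/2})$ in $L_1$. If $d\ne\beta_{1-\alpha}$, multiply by $\sqrt n$ and by the indicator of $(d-\beta_{1-\alpha})^\top(T/n-\mu)<0$. By the joint central limit theorem and uniform integrability, the expectation has a negative limit, which contradicts Eq.~\eqref{eq:valid}. Within this class, validity therefore forces our choice $d=\beta_{1-\alpha}$. Pooling corresponds to $d=\{m/(n+m)\}\beta_{1-\alpha}$.
\end{remark}

\section{Limits of Conditioning on the Imbalance}\label{sec:limits}

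\subsection{Precision of the moment function}

We return to known $\mu$ and allow arbitrary, possibly randomized, prediction sets. For a distribution $Q$, write $Q(\widehat C^c)=Q\{(x,y):y\notin\widehat C(x)\}$.

\begin{theorem}[Validity forces coverage of unrelated distributions]\label{thm:lower}
Let $H$ be any measurable map into $[0,1]^r$, and let $\widehat C$ satisfy Eq.~\eqref{eq:valid}. Let $P,P'\in\mathcal P_\mu$ with $\Var_{P'}(H)\succeq\kappa_0I$ for some $\kappa_0>0$. Draw the calibration data from $P$, and put $p=\sup_gP\{H=g\}$.
\begin{enumerate}
\item[(a)] If $p=0$, then $\E P'(\widehat C^c)\le\alpha$ for every $n$.
\item[(b)] If $p\le De^{-bn}$ with $b>1$, then for $0<\delta<1-e^{1-b}$,
\[
\E\{(1-\delta)P_n(\widehat C^c)+\delta P'(\widehat C^c)\}\le\alpha+Cn^{-1/3},
\]
where $C$ depends only on $(r,\kappa_0,D,b,\delta)$.
\end{enumerate}
\end{theorem}

By part (a), if $H$ has no atoms, a set calibrated on $P$ must cover every nondegenerate distribution with the same moments. Its coverage then owes nothing to the calibration data. Part (b) locates the precision at which this effect is already present.

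\begin{corollary}[Regression with covariate moments]\label{cor:lower}
Let $\mathcal Y=\R$ and $s(x,y)=|y-\eta(x)|$ for a fixed function $\eta$. Let $H\in\mathbb G$ depend only on $X$ and satisfy Eq.~\eqref{eq:regular} with fixed constants. Suppose that $r\log M\ge bn$ and that $\widehat C$ satisfies Eq.~\eqref{eq:valid}.
\begin{enumerate}
\item[(a)] If $b>1$ and $\widehat C=C_{\widehat q}$ for a threshold $\widehat q$, then $F(\widehat q)$ does not converge in probability to $1-\alpha$.
\item[(b)] If $b>1-\log(1-\alpha)$, then $\widehat C(X_{n+1})$ has infinite expected length for all large $n$.
\end{enumerate}
\end{corollary}

In this setting, the largest value of $r\log M$ that admits a valid and consistent threshold lies between $0.91n$ and $\{1+o(1)\}n$. In bits, it lies between $1.31n$ and $1.45n$. For $\alpha=0.1$, part (b) applies from $1.60n$ bits.

\subsection{Necessity of side information}

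\begin{proposition}[Unknown mean]\label{prop:unknown}
Let $H\in\mathbb G$. Suppose that $\widehat C$ uses only the calibration data and satisfies the inequality in Eq.~\eqref{eq:valid} for every distribution. If the data come from $P$, then $\E P_\lambda(\widehat C^c)\le\alpha$ for every $\lambda\in\R^r$.
\end{proposition}

For instance, take $H=S$ and let $\lambda\to\infty$. A valid threshold must then reach the largest possible score with probability at least $1-\alpha$. Given $T$, the data cannot distinguish $P$ from its tilts, and the known mean is what selects $P$ among them.

\section{Concluding Remarks}

Known moments can do more than reduce the variance of conformal coverage. They permit a distribution-free guarantee conditional on how unrepresentative the calibration sample turned out to be. This goal also affects the choice of weights, since empirical likelihood and exponential tilting agree at typical imbalances and differ at large ones.

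Several questions remain open. We have not closed the gap between $b_0$ and $1$. The constant $C_0$ can be computed from the proofs but is large, so the level adjustment is not yet practical at moderate $n$. Direct evaluation of the integral in Eq.~\eqref{eq:spread} takes time growing with $M^r$, and a faster check would be useful for fine grids.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}
\section{Proofs}

We prove Theorem~\ref{thm:ss} together with Theorems~\ref{thm:main}--\ref{thm:clt}. The case of a known mean corresponds to $\widehat\mu=\mu$ and $m=\infty$. Until Section~\ref{sec:check}, constants $C$ and those implied by $O(\cdot)$ depend only on $r$ and $a$, and $n$ is large in terms of $r$ and $a$. For smaller $n$, Theorems~\ref{thm:main} and~\ref{thm:clt} hold trivially after enlarging their constants.

\subsection{Gibbs conditioning with a sample-based check (Proposition~\ref{prop:gibbs})}

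The first lemma is the classical Fourier argument, arranged so that its constants do not depend on $M$.

\begin{lemma}\label{lem:llt}
Let $t\in M^{-1}\mathbb Z^r$, $QH=t/n$ and $\Var_Q(H)\succeq aI/2$. Let $f$ satisfy $|f|\le K$, $Qf=0$ and $Q(fH)=0$. Let $0\le\xi_0\le1/(2K)$, and suppose that
\[
\int_\Omega|Qe^{\ii\omega^\top H+\ii\xi f}|^{n-1}d\omega\le n^{-r}\qquad\text{for }|\xi|\le\xi_0.
\]
Then the following hold under $Q^n$.
\begin{enumerate}
\item[(i)] $C^{-1}\le M^rn^{r/2}Q^n(T=t)\le C$. Given $T=t$, the density of $Z_1$ with respect to $Q$ is uniformly $1+O(n^{-1/2})$.
\item[(ii)] With $\sigma^2=nQf^2$ and $|\xi|\le\xi_0$,
\[
\Big|\E\big\{e^{\ii\xi\sum_jf(Z_j)}\mid T=t\big\}-e^{-\sigma^2\xi^2/2}\Big|\le C\big(n^{-1/2}+K|\xi|e^{-\sigma^2\xi^2/8}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W$ be centred, with $|W|\le\rho\le1$ and variance $v$. Taylor's theorem gives $|\E e^{\ii W}-1+v/2|\le\rho v/6$, and hence $|\E e^{\ii W}-e^{-v/2}|\le\rho v$. For $k\ge1$ it follows that
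\begin{equation}\label{eq:cf}
|\E e^{\ii W}|\le e^{-v/3},\qquad|(\E e^{\ii W})^k-e^{-kv/2}|\le k\rho ve^{-(k-1)v/3}\le C\rho e^{-kv/4}.
\end{equation}
Put $\varphi(\omega,\xi)=Q\exp\{\ii\omega^\top(H-t/n)+\ii\xi f\}$ and $\Gamma=\Var_Q(H)$, so that $aI/2\preceq\Gamma\preceq rI$. For $\|\omega\|<1/(2\sqrt r)$, Eq.~\eqref{eq:cf} applies with $\rho=\sqrt r\|\omega\|+K|\xi|$ and $v=\omega^\top\Gamma\omega+\xi^2Qf^2$. For other $\omega$, use the hypothesis and the Gaussian tail. For $k\in\{n-1,n\}$ this gives
\begin{equation}\label{eq:int}
\int_{\R^r}\big|\varphi(\omega,\xi)^k\ind(\omega\in\mathbb T)-e^{-kv/2}\big|\,d\omega\le Cn^{-r/2}\big(n^{-1/2}+K|\xi|e^{-\sigma^2\xi^2/8}\big).
\end{equation}
Let $J_k=\int e^{-k\omega^\top\Gamma\omega/2}d\omega$, which is of exact order $n^{-r/2}$. For $g\in\mathbb G$, Fourier inversion, Eq.~\eqref{eq:int} and the bound $|e^{\ii\omega^\top(g-t/n)}-1|\le\sqrt r\|\omega\|$ give
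\[
Q^n\{T=t\mid H(Z_1)=g\}=\frac1{(2\pi M)^r}\int_{\mathbb T}\varphi(\omega,0)^{n-1}e^{\ii\omega^\top(g-t/n)}d\omega
=\frac{J_{n-1}\{1+O(n^{-1/2})\}}{(2\pi M)^r}.
\]
Averaging over $g$ and applying Bayes' rule proves (i). Again by inversion, the conditional expectation in (ii) equals $\int_{\mathbb T}\varphi(\omega,\xi)^nd\omega/\int_{\mathbb T}\varphi(\omega,0)^nd\omega$. Apply Eq.~\eqref{eq:int} to both integrals, whose Gaussian counterparts are $J_ne^{-\sigma^2\xi^2/2}$ and $J_n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gibbs}]
Write $Q=Q_E$. By symmetry, $Q=\E\{P_n\mid E,T=t\}$, a mixture of spread laws with mean $t/n$. The covariance is linear on laws with a common mean, and $z\mapsto(a+|z|)^{n-1}$ is convex. Hence $Q$ is spread and $QH=t/n$.

Since $Q\ll P$ and $\Var_Q(H)$ is nonsingular, $P\{\lambda^\top(H-t/n)>0\}>0$ for every $\lambda\ne0$. The strictly convex function $\lambda\mapsto Pe^{\lambda^\top(H-t/n)}$ thus diverges along every ray. Its unique minimizer defines $R$. Because $dR^n/dP^n$ is a function of $T$, the laws $P^n$ and $R^n$ agree given $T=t$.

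The density $q=dQ/dR$ is bounded by $1/R^n(E,T=t)$. Put $d=\KL(Q\|R)=Q\log q$. Jensen's inequality gives, as in \citet{Csi},
\begin{equation}\label{eq:up}
Q^n(T=t)\ge R^n(E,T=t)\,\E\Big\{\prod_iq(Z_i)\Bigm|E,T=t\Big\}\ge R^n(E,T=t)\,e^{nd}.
\end{equation}

We cannot apply Lemma~\ref{lem:llt} to $R$, about which nothing is known yet. Instead, let $Q'=(1-a)Q+aR$, $q'=dQ'/dR$ and $d'=\KL(Q'\|R)\le(1-a)d$. Then $Q'H=t/n$, $\Var_{Q'}(H)\succeq aI/2$ and $|\varphi_{Q'}|\le a+|\varphi_Q|$. Lemma~\ref{lem:llt}(i), with $f=0$, therefore applies to both $Q$ and $Q'$. By Jensen's inequality and that lemma,
\begin{equation}\label{eq:low}
\frac{R^n(T=t)}{Q'^n(T=t)}=\E_{Q'}\Big\{\prod_i\frac1{q'(Z_i)}\Bigm|T=t\Big\}\ge\exp\big(-nd'-C\sqrt n\,Q'|\log q'|\big).
\end{equation}
Pinsker's inequality gives $Q'(\log q')_-\le R(1-q')_+\le(d'/2)^{1/2}$. Hence $Q'|\log q'|\le d+(2d)^{1/2}$. Lemma~\ref{lem:llt}(i) also gives $Q^n(T=t)\le CQ'^n(T=t)$. Combining Eqs.~\eqref{eq:up} and~\eqref{eq:low},
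\[
\P\{E\mid T=t\}\le C\exp\big(-and+C\sqrt n\,d+C\sqrt{nd}\big).
\]
For large $n$ we have $C\sqrt n\,d\le and/4$, and $C\sqrt{nd}\le and/4+C^2/a$. This proves the claim.
\end{proof}

The proposition yields a conditional Bernstein inequality. If $Rf=0$, $|f|\le K$ and $x>0$, then
\begin{equation}\label{eq:bern}
\P\Big\{\cA,\ \Big|\sum_if(Z_i)\Big|\ge x\Bigm|T=t\Big\}\le C\exp\Big(-\frac{ax^2}{8nRf^2+4Kx}\Big).
\end{equation}
To see this, take $E=\cA\cap\{nP_nf\ge x\}$, so that $nQ_Ef\ge x$. For $0\le\zeta\le1/K$, the variational formula for relative entropy gives
\[
n\KL(Q_E\|R)\ge\zeta x-n\log Re^{\zeta f}\ge\zeta x-n\zeta^2Rf^2.
\]
Choose $\zeta=x/(2nRf^2+Kx)$, and repeat the argument for $-f$.

\subsection{Coverage and normal approximation (Theorems~\ref{thm:main} and~\ref{thm:clt})}

Fix $P$ and $t$. Write $\nu=\P\{\cdot\mid T=t\}$, $\ell=\log n$ and $\Delta=(\ell/n)^{1/2}$. If $\nu(\cG)<1/n$, both theorems are immediate, because $\widehat q_\tau=\infty$ outside $\cG$. We assume from now on that $\nu(\cG)\ge1/n$.

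Proposition~\ref{prop:gibbs} with $E=\cA$ and Pinsker's inequality give a spread law $Q$ with $QH=RH$ and $\|Q-R\|_1\le C\Delta$. For large $n$, therefore,
\begin{equation}\label{eq:Rgood}
\Var_R(H)\succeq aI/2,\qquad|\varphi_R|\le|\varphi_Q|+a/2.
\end{equation}

To handle ties, attach to each observation an independent uniform variable $V$, and put $U=F(S-)+V\{F(S)-F(S-)\}$. Then $U$ is uniform under $P$, and we use it in Eq.~\eqref{eq:resid}. On $\cG$, let
\[
G(u)=\sum_i\widehat w_i\ind(U_i\le u),\qquad\widehat u=\inf\{u:G(u)\ge\tau\}.
\]
Since $S_i\le q$ implies $U_i\le F(q)$, we have $F(\widehat q_\tau)\ge\widehat u$. Equality holds almost surely when $F$ is continuous. With $w=dP/dR$, define
\[
A_u=\sum_{i=1}^n(we_u)(Z_i)+n\beta_u^\top(\widehat\mu-\mu),\qquad
\sigma_u^2=nP(we_u^2)+\frac{n^2}m\beta_u^\top\Sigma\beta_u.
\]

\begin{lemma}\label{lem:lin}
We have $C^{-1}\le w\le C$, $|w-1|\le C\|t/n-\mu\|$ and $\Sigma\succeq C^{-1}I$. Also $\sigma_0=\sigma_1=0$ and $|\sigma_u^2-\sigma_{u'}^2|\le Cn|u-u'|$. For each $u\in[0,1]$,
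\[
\nu\big\{\cG,\ |n\{G(u)-u\}-A_u|>C\ell\big\}\le Cn^{-2}.
\]
\end{lemma}

\begin{proof}
Each random bound in this proof holds on $\cG$ outside an event of $\nu$-probability $Cn^{-2}$. Let $\Lambda(\vartheta)=Re^{\vartheta^\top h}$, and write $w=e^{\theta^\top h}/\Lambda(\theta)$. Since $Ph=0$, the vector $\theta$ minimizes $\Lambda$. By Eq.~\eqref{eq:Rgood}, the Hessian of $\Lambda$ is at least $C^{-1}I$ on the ball of radius $1+1/a$.

Eq.~\eqref{eq:bern}, applied on a $1/n$-net, gives $\|(P_n-R)(he^{\vartheta^\top h})\|\le C\Delta$ uniformly over $\|\vartheta\|\le1/a$. Hoeffding's inequality gives $\|\widehat\mu-\mu\|\le C\Delta$. The equation defining $\widehat\theta$ reads $P_n(he^{\widehat\theta^\top h})=(\widehat\mu-\mu)P_ne^{\widehat\theta^\top h}$, so $\|\nabla\Lambda(\widehat\theta)\|\le C\Delta$. Along the segment from $\widehat\theta$ to $\theta$, the derivative of $\Lambda$ rises by at least $C^{-1}\min(1,\|\widehat\theta-\theta\|)$ and ends at zero. Hence $\|\widehat\theta-\theta\|\le C\Delta$.

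Since $\nu(\cG)\ge1/n$, this occurs with positive probability. The nonrandom vector $\theta$ thus satisfies $\|\theta\|\le1+1/a$. Strong convexity then gives $\|\theta\|\le C\|\nabla\Lambda(0)\|=C\|t/n-\mu\|$. The bounds on $w$ follow, and so does the bound on $\Sigma=R(whh^\top)$. In turn, $e_u$ and $\beta_u$ are bounded, and both $\|\beta_u-\beta_{u'}\|$ and $P|e_u-e_{u'}|$ are $O(|u-u'|)$. Moreover, $e_u$ and $\beta_u$ vanish at $u=0$ and $u=1$. This proves the claims about $\sigma_u$.

The constraints on the weights give the exact identity
\[
G(u)-u=\frac{P_n\{we_ue^{(\widehat\theta-\theta)^\top h}\}}{P_n\{we^{(\widehat\theta-\theta)^\top h}\}}+\beta_u^\top(\widehat\mu-\mu).
\]
Under $R$, the functions $w-1$, $we_u$ and $we_uh$ are bounded and centred. By Eq.~\eqref{eq:bern}, their empirical means are $O(\Delta)$. Expanding the exponential, the numerator is $P_n(we_u)+O(\Delta^2)$ and the denominator is $1+O(\Delta)$. The ratio is therefore $P_n(we_u)+O(\ell/n)$.
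\end{proof}

\begin{lemma}\label{lem:be}
For $u\in[0,1]$ and $x>0$, we have $\nu\{\cA,|A_u|\ge x\}\le C\exp[-x^2/\{C(\sigma_u^2+x)\}]$. If $\sigma_u>0$, then
\[
\sup_x|\nu\{A_u\le x\}-\Phi(x/\sigma_u)|\le C\ell/\sigma_u.
\]
\end{lemma}

\begin{proof}
Let $f=we_u$. Then $|f|\le C$, $Rf=0$, $R(fH)=0$ and $Rf^2=P(we_u^2)$. The second term of $A_u$ is independent of the calibration data. For finite $m$ it is a sum of $m$ i.i.d.\ centred variables, which are bounded by $C$ because $m\ge n$. The tail bound follows from Eq.~\eqref{eq:bern} and the ordinary Bernstein inequality.

By Eq.~\eqref{eq:Rgood}, there is $\xi_0>0$, depending only on $r$ and $a$, such that $|Re^{\ii\omega^\top H+\ii\xi f}|\le|\varphi_Q(\omega)|+a$ for $|\xi|\le\xi_0$. Since $Q$ is spread, Lemma~\ref{lem:llt}(ii) applies to $R$ and $f$. After decreasing $\xi_0$, Eq.~\eqref{eq:cf} applies to the second term of $A_u$ with $k=m$. Multiplying the two characteristic functions, the characteristic function $\chi$ of $A_u$ under $\nu$ satisfies
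\[
|\chi(\xi)-e^{-\sigma_u^2\xi^2/2}|\le C\big(n^{-1/2}+|\xi|e^{-\sigma_u^2\xi^2/8}\big),\qquad|\xi|\le\xi_0.
\]
The left side is also at most $Cn|\xi|$, because $|A_u|\le Cn$ and $\sigma_u^2\le Cn$. Esseen's smoothing inequality \citep[Chapter~V]{Pet} bounds the supremum in the lemma by an absolute constant times
\[
\int_{-\xi_0}^{\xi_0}\frac{|\chi(\xi)-e^{-\sigma_u^2\xi^2/2}|}{|\xi|}\,d\xi+\frac1{\xi_0\sigma_u}.
\]
Splitting the integral at $|\xi|=n^{-2}$ gives $C(n^{-1}+\ell n^{-1/2}+\sigma_u^{-1})\le C\ell/\sigma_u$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:clt}]
Write $\sigma=\sigma_\tau$ and $x=n(u-\tau)$. The event $\widehat u\le u$ is the event $n\{G(u)-u\}\ge-x$. For $u\in[0,1]$, Lemma~\ref{lem:lin} gives
\begin{equation}\label{eq:sand}
\begin{aligned}
\nu\{\cG,\widehat u\le u\}&\le\nu\{\cA,A_u\ge-x-C\ell\}+Cn^{-2},\\
\nu\{\cG,\widehat u>u\}&\le\nu\{\cA,A_u\le-x+C\ell\}+Cn^{-2}.
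\end{aligned}
\end{equation}
Let $x_0=K_1(\sigma\sqrt\ell+\ell)$, where $K_1$ is a large constant. Since $\sigma_u^2\le\sigma^2+C|x|$, the tail bound of Lemma~\ref{lem:be} shows that
\begin{equation}\label{eq:tails}
\nu\{\cG,\widehat u\le u\}\le Cn^{-2}\ \text{ if }x\le-x_0,\qquad\nu\{\cG,\widehat u>u\}\le Cn^{-2}\ \text{ if }x\ge x_0.
\end{equation}

Suppose first that $\sigma>K_2\ell$, where $K_2$ is large in terms of $K_1$. Then $x_0\le2K_1\sigma\sqrt\ell\le2K_1\sigma^2/K_2$. Lemma~\ref{lem:lin} gives $\sigma^2\le Cn\min(\tau,1-\tau)$, so the whole window $|x|\le x_0$ corresponds to values $u\in[0,1]$. In this window, $|\sigma_u^2/\sigma^2-1|\le Cx_0/\sigma^2$, which is at most $1/2$ and is $O(\sqrt\ell/\sigma)$. Eq.~\eqref{eq:sand} and Lemma~\ref{lem:be} then yield, for $|x|\le x_0$,
\begin{equation}\label{eq:window}
\nu\{\cG,\widehat u\le u\}\le\Phi(x/\sigma)+C\ell/\sigma,\qquad\nu\{\cG,\widehat u>u\}\le1-\Phi(x/\sigma)+C\ell/\sigma.
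\end{equation}
Integrate over $u\in[0,1]$, using Eq.~\eqref{eq:tails} or the trivial bound $1$ outside the window. The function $\Phi(x/\sigma)-\ind(x>0)$ is odd for $x\ne0$, so it integrates to zero over the window. The remaining error is at most $C\ell x_0/(n\sigma)+Cn^{-2}$. Thus
\begin{equation}\label{eq:means}
\E_\nu\{(1-\widehat u)\ind_{\cG}\}\le1-\tau+C\ell^{3/2}/n,\qquad\E_\nu\{\widehat u\ind_{\cG}\}\le\tau+C\ell^{3/2}/n.
\end{equation}
If instead $\sigma\le K_2\ell$, then $x_0\le C\ell^{3/2}$, and Eq.~\eqref{eq:means} follows from Eq.~\eqref{eq:tails} alone.

The conditional miscoverage probability is $\E_\nu\{1-F(\widehat q_\tau)\}\le\E_\nu\{(1-\widehat u)\ind_{\cG}\}$. For continuous $F$, the conditional coverage equals $\E_\nu\{\widehat u\ind_{\cG}\}+\nu(\cG^c)$. Hence Eq.~\eqref{eq:means} proves Theorem~\ref{thm:main}.

For Theorem~\ref{thm:clt}, note that $\sigma^2=nv_t$. The claim is trivial if $\sigma\le K_2\ell$. Otherwise Eq.~\eqref{eq:window} extends to all real $x$, by Eq.~\eqref{eq:tails} and $\Phi(-x_0/\sigma)\le n^{-2}$. Since $F(\widehat q_\tau)=\widehat u$ on $\cG$, adding $\nu(\cG^c)$ to each inequality gives the result.
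\end{proof}

\subsection{Passing the check (Theorem~\ref{thm:check} and Corollary~\ref{cor:clt})}\label{sec:check}

\begin{proof}[Proof of Theorem~\ref{thm:check}]
Constants may now depend on all quantities listed in the theorem. Let $R=P_\lambda$ with $\|\lambda\|\le L$. Since $e^{-\sqrt rL}P\le R\le e^{\sqrt rL}P$, the law $R$ satisfies Eq.~\eqref{eq:regular} with $\gamma'=\gamma e^{-\sqrt rL}$ and $D'=De^{\sqrt rL}$. We show that each part of the check fails with exponentially small probability when the calibration points are i.i.d.\ from $R$.

For $\|\omega\|=1/(2\sqrt r)$, we have $1-\gamma'\ge|\varphi_R(\omega)|\ge1-\omega^\top\Var_R(H)\omega/2$. Thus $\Var_R(H)\succeq8\gamma'I$, and Hoeffding's inequality handles the covariance condition when $a\le\gamma'$.

The function $\Lambda(\vartheta)=Re^{\vartheta^\top h}$ is minimized at $-\lambda$. On the unit sphere around $-\lambda$, it exceeds its minimum by a positive constant. By Hoeffding's inequality on a finite net, $P_ne^{\vartheta^\top(H-\widehat\mu)}$ is within a third of that constant of $\Lambda$ throughout the ball, except with exponentially small probability. It then has a minimizer inside the ball. Hence $\widehat\theta$ exists and $\|\widehat\theta\|\le L+1$, which is at most $1/a$ for small $a$.

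It remains to bound the expectation of the integral in Eq.~\eqref{eq:spread}. Write $\widehat\varphi=\varphi_{P_n}$, and let $y$ attain the maximum defining $b_0$. We use the expansion $e^{y\cos x}=I_0(y)+2\sum_{k\ge1}I_k(y)\cos kx$, whose coefficients are nonnegative and sum to $e^y$. Put
\[
\Psi(\omega)=2\sum_{k\ge1}I_k(y)|\varphi_R(k\omega)|.
\]
For each $k\ge1$, Parseval's identity gives $\int_{\mathbb T}|\varphi_R(k\omega)|^2d\omega=(2\pi M)^r\sum_gR\{H=g\}^2\le(2\pi)^rD'$. By Minkowski's inequality, $\int_{\mathbb T}\Psi^2\le C$. For $\zeta>0$, the set $B=\{\omega\in\Omega:\Psi(\omega)>\zeta\}$ therefore has measure at most $C/\zeta^2$.

On $B$, Hoeffding's inequality for the real and imaginary parts of $\widehat\varphi$ gives
\[
\E(a+|\widehat\varphi|)^{n-1}\le(1+a-\gamma'/2)^{n-1}+4(1+a)^ne^{-n\gamma'^2/16}.
\]
This is exponentially small when $a\le\gamma'^2/32$.

On $\Omega\setminus B$, apply $z\le e^{yz}/(ey)$ to $z=a+|\widehat\varphi|$, and note that
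\[
n|\widehat\varphi(\omega)|\le\pi+\max_{1\le j\le n}\sum_{i=1}^n\cos\{\omega^\top H(Z_i)-2\pi j/n\}.
\]
Bounding the exponential of the maximum by a sum over $j$ and using independence,
\[
\E(a+|\widehat\varphi|)^{n-1}\le Cn\Big[\frac{e^{ay}\{I_0(y)+\zeta\}}{ey}\Big]^n.
\]
The volume of $\Omega$ is at most $(2\pi)^re^{bn}$. Since $b<b_0$, the integral of this bound is exponentially small for small $\zeta$ and $a$. Altogether, $\E\int_\Omega(a+|\widehat\varphi|)^{n-1}d\omega\le Ce^{-\kappa n}$.

Markov's inequality now shows that $\cG^c$ has probability at most $Ce^{-\kappa n}$ under $R$, after decreasing $\kappa$. Taking $\lambda=0$ proves the first claim. By Jensen's inequality, the same expectation bound shows that $R$ is spread for large $n$. If $t=nRH$, Lemma~\ref{lem:llt}(i) gives $R^n(T=t)\ge C^{-1}M^{-r}n^{-r/2}$. Dividing by this probability and decreasing $\kappa$ again proves the second claim.
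\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
With probability tending to one, $T$ takes a value $t$ for which $\|t/n-\mu\|\le n^{-1/3}$ and $\P\{\cG^c\mid T=t\}\le1/n$. For such $t$, Lemma~\ref{lem:lin} gives $v_t=Pe_{1-\alpha}^2+o(1)=v+o(1)$. Apply Theorem~\ref{thm:clt} and use $\sqrt n\,\varepsilon_n\to0$.
\end{proof}

Finally, we verify Eq.~\eqref{eq:regular} for $H=\lfloor MW\rfloor/M$, where $W\in[0,1]^r$ has a fixed bounded density. The second inequality is immediate. Add to $H$ an independent uniform vector on $[0,1/M)^r$. The density of the sum converges in $L_1$ to that of $W$ as $M\to\infty$. The characteristic function of the added vector has modulus at least $(2/\pi)^r$ on $\mathbb T$. Hence $|\varphi_P(\omega)|\le(\pi/2)^r|\E e^{\ii\omega^\top W}|+o(1)$ uniformly on $\mathbb T$. By the Riemann--Lebesgue lemma, this is eventually below $1/2$ outside a fixed ball. Inside that ball, $\varphi_P$ converges uniformly to the characteristic function of $W$, whose modulus is less than one away from the origin.

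\subsection{Impossibility results (Theorem~\ref{thm:lower}, Corollary~\ref{cor:lower} and Proposition~\ref{prop:unknown})}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\delta\in(0,1)$. For a sample $z=(z_1,\ldots,z_n)$ with empirical law $P_n$ and imbalance $\bar h=P_nh$, define
\[
P^z=(1-\delta)P_n+\delta(1-f_z)P',\qquad f_z=\frac{1-\delta}\delta\,\bar h^\top\{\Var_{P'}(H)\}^{-1}h.
\]
Consider samples for which $|f_z|\le\zeta$, where $\zeta<1$ will be chosen below. For these, $P^z$ is a probability measure with $P^zh=0$, so $P^z\in\mathcal P_\mu$.

Generate a new calibration sample from $P^z$ using $n$ independent labels. Label $i\in\{1,\ldots,n\}$ has probability $(1-\delta)/n$ and yields $z_i$. Label $0$ has probability $\delta$ and yields a draw from $(1-f_z)P'$. Let $T^*$ be the new total, and let $\Pi$ be the event that the labels are a permutation of $1,\ldots,n$. On $\Pi$ we have $T^*=T(z)$, and
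\[
\pi_n:=\P(\Pi)=n!\{(1-\delta)/n\}^n\ge\{(1-\delta)/e\}^n.
\]
Let $\rho(z)=\P\{T^*=T(z),\Pi^c\}$. Let $N(z)$ be the average of $P^z(\widehat C^c)$ over all orderings of $z$ and over the randomization of the method. Eq.~\eqref{eq:valid}, applied to $P^z$ at $t=T(z)$, gives
\begin{equation}\label{eq:isolate}
N(z)\le\alpha\{1+\rho(z)/\pi_n\}.
\end{equation}

Define $\rho_0(z)$ in the same way as $\rho(z)$, except that label $0$ yields a draw from $P'$. Then $\rho\le(1+\zeta)^n\rho_0$. In this second experiment, the labels and the extra draws are independent of $z$. Outside $\Pi$, some label $i\ge1$ is never drawn. Given everything except $z_i$, the equation $T^*=T(z)$ then prescribes the value of $H(z_i)$. Hence $\E\rho_0(z)\le p$ when $z\sim P^n$.

For (a), take $\delta$ close to one and $\zeta=r(1-\delta)/(\delta\kappa_0)$. Then $|f_z|\le\zeta$ for all $z$, and $\rho=0$ almost surely. Averaging Eq.~\eqref{eq:isolate} gives $\delta(1-\zeta)\E P'(\widehat C^c)\le\alpha$. Let $\delta\to1$.

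For (b), Chebyshev's inequality gives $\|\bar h\|\le n^{-1/3}$ except with probability $rn^{-1/3}$. On that event we may take $\zeta=Cn^{-1/3}$. By Markov's inequality, $(1+\zeta)^n\rho_0\le\pi_n/n$ except with probability
\[
n(1+\zeta)^np/\pi_n\le nD\exp\big[Cn^{2/3}-\{b-1+\log(1-\delta)\}n\big].
\]
This is exponentially small because $\delta<1-e^{1-b}$. Outside these two events, Eq.~\eqref{eq:isolate} gives $N(z)\le\alpha(1+1/n)$, and $P^z(\widehat C^c)\ge(1-\delta)P_n(\widehat C^c)+\delta P'(\widehat C^c)-\zeta$. Taking expectations proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
For $y>0$, let $P'$ be the law of $(X,\eta(X)+y)$. The law of $H$ is unchanged, so $P'\in\mathcal P_\mu$ and $\Var_{P'}(H)\succeq8\gamma I$. Theorem~\ref{thm:lower}(b) thus applies uniformly in $y$.

For (a), $P'(\widehat C^c)=\ind(\widehat q<y)$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E P_n(\widehat C^c)=\E\{1-F(\widehat q)\}+O(n^{-1/2})$. Letting $y\to\infty$,
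\[
(1-\delta)\E\{1-F(\widehat q)\}+\delta\P\{\widehat q<\infty\}\le\alpha+Cn^{-1/3}.
\]
If $F(\widehat q)$ tended to $1-\alpha$ in probability, the left side would tend to $(1-\delta)\alpha+\delta>\alpha$.

For (b), we may choose $\delta>\alpha$. Then $\P\{\eta(X_{n+1})+y\in\widehat C(X_{n+1})\}\ge1-(\alpha+Cn^{-1/3})/\delta$, which is positive for large $n$ and free of $y$. Integrate over $y>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unknown}]
The laws $P^n$ and $P_\lambda^n$ give $T$ the same support and agree conditionally on $T$. Validity under $P_\lambda$ therefore gives $\E\{P_\lambda(\widehat C^c)\mid T=t\}\le\alpha$ for calibration data from $P$. Average over $t$.
\end{proof}

\end{document}
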